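# Reconstructing phylogenies from noisy, incomplete loci in polynomial time when every four-way partition is well covered

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In phylogenomic data each locus is sampled for only some of the taxa, and quartets from the same locus share their errors. Guarantees for noisy quartets usually assume that all quartets are available or that the available ones are random. We study an arbitrary fixed pattern of missing taxa. Different loci are independent, but errors within a locus may be dependent in any way. Let $\lambda$ be the minimum, over all partitions of the $n$ taxa into four nonempty parts, of the number of loci that meet all four parts.

**Results:** We give three deterministic polynomial-time algorithms for recovering an unrooted binary phylogeny exactly. The first assumes that every true quartet topology is reported with probability at least $\theta+\Delta/2$ and every false one with probability at most $\theta-\Delta/2$, for some unknown $\theta$ and $\Delta$. It fails with probability at most $11n^2e^{-\Delta^2\lambda/16}$. For every pattern and every $\Delta\le 1/2$, no algorithm has worst-case failure probability below $\frac14e^{-3\Delta^2\lambda}$. The second assumes only that each true topology is more probable than its own two alternatives by $\Delta$. It succeeds with high probability once $\lambda$ exceeds a constant times $\Delta^{-2}\log^3 n$. The third treats any multiset of independent quartets with uniform errors of a fixed, known rate $0<p<2/3$, and attains the optimal error exponent in $\lambda$.

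**Conclusion:** Under these conditions, the number $\lambda$ governs the worst-case reliability of a coverage pattern. In particular, under the multispecies coalescent with internal branch lengths at least $f$, where $f\le1$, true gene trees with $\lambda$ of order $f^{-2}\log n$ suffice for efficient reconstruction. This is the order known to suffice when no taxa are missing.

## Background

A phylogeny describes the evolutionary relationships among a set $S$ of $n\ge4$ taxa. In this paper it is an unrooted tree with leaf set $S$ whose internal nodes have degree three. Its restriction to four taxa, a *quartet*, has one of three topologies. We write $[a,b|c,d]$ for the one in which an edge separates $a,b$ from $c,d$. Quartet methods estimate these small trees first and then assemble them. One of their attractions is that different quartets can be estimated from different loci, so no locus has to be sequenced for all the taxa.

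Wu, Kao, Lin and You [1] proposed to judge such methods by their probability of returning the true phylogeny. They analyzed voting algorithms on a complete quartet set whose members are independently wrong with probability $p$. They asked what happens when fewer quartets are used and when the errors come from a model of evolution, and they expected voting to remain reliable under other error distributions.

Later work has mostly followed two directions. In the first, the algorithm may ask about any taxa it likes. Then $O(n\log n)$ noisy queries suffice [2,3]. In the second, the data are complete or are sampled at random. Uniformly sampled quartets give an approximately correct tree [4], and $O(n)$ noisy samples are enough for this [5]. Under the multispecies coalescent, $O(f^{-2}\log n)$ complete gene trees suffice for exact recovery by maximizing quartet agreement, where $f$ is the shortest branch length [6]. Statistical consistency is known under certain random models of taxon deletion [7], and for maximum likelihood supertrees when every quartet is covered repeatedly [8].

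In practice the pattern of missing taxa is often neither chosen nor random. For error-free loci, Steel and Sanderson [9] characterized the *decisive* patterns, those that determine every phylogeny. A pattern is decisive exactly when each partition of $S$ into four nonempty parts is met in all its parts by some locus. A decisive pattern can omit almost all quartets.

In this paper we prove a noisy and algorithmic counterpart of their theorem. There are three obstacles. A quartet may occur in only one locus, so its topology cannot be corrected by repetition. One large locus can supply most of the quartets, all with the same error. Finally, finding a tree that agrees with a general incomplete quartet set is NP-hard even without errors [10].

We overcome these obstacles by weighting the votes. Our main tool, Theorem 2, replaces the edges of a highly connected hypergraph by weighted graphs, none of which carries much of the total Laplacian in any direction. For ordinary graphs, weights of this kind come from maximum-entropy spanning tree distributions [11]. Weighting a clique inside each hyperedge, with a spanning-tree count as potential, is an idea from hypergraph sparsification [12,13]. Edge connectivity also plays a related role in recovery from noisy pairwise measurements [14]. To our knowledge, Theorem 2 and the resulting reconstruction guarantees are new.

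## Methods

We describe the model, reduce reconstruction to a test on pairs of subtrees, and give three such tests. Lower bounds follow.

### Probabilistic model of loci with missing taxa

A *coverage pattern* is a fixed list $Y_1,\dots,Y_k$ of subsets of $S$, with repetitions allowed. Locus $g$ *crosses* a partition if $Y_g$ meets every part. Define

$$\lambda=\min\#\{g:\ g\text{ crosses }(A,B,C,D)\},$$

where the minimum is over partitions of $S$ into four nonempty parts. The pattern is decisive exactly when $\lambda\ge1$, which we assume in describing the algorithms.

Let $T$ be the true phylogeny. Locus $g$ reports a random topology for every quartet in $Y_g$. Its reports may come from a gene tree, but they need not be compatible. Different loci are independent and need not be identically distributed. For $0<\Delta\le1$ we consider three conditions.

* **Plurality condition.** For each locus and each of its quartets, the probability of the true topology exceeds that of each false topology by at least $\Delta$.
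* **Gap condition.** There is a number $\theta$, common to all loci and quartets, such that each true topology has probability at least $\theta+\Delta/2$ and each false topology has probability at most $\theta-\Delta/2$.
* **Uniform condition.** Each locus is a single quartet. It reports the true topology with probability $1-p$ and each false one with probability $p/2$, where $0<p<2/3$.

The first two conditions concern one quartet at a time and place no further restriction on the joint distribution within a locus. The gap condition implies the plurality condition. It holds with $\Delta=1-2p$ if all error probabilities are at most $p<1/2$. It holds with $\Delta=1-3p/2$ if they are at most $p<2/3$ and the two false topologies of each quartet are equally likely.

The model of [1] is the uniform condition with every quartet listed once. In that case $\lambda=n-3$.

Throughout, polynomial time means polynomial in $n$ and $k$.

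### Reconstructing $T$ by joining siblings

A *cluster* of $T$ is the set of taxa on one side of an edge. A *test pair* consists of two disjoint clusters $A,B$ that together omit at least two taxa. They are *siblings* if $A\cup B$ is also a cluster.

**Lemma 1** *Let $A,B$ be a test pair and let $V=S\setminus(A\cup B)$.*

*(a) If $A,B$ are siblings, then $T$ induces $[a,b|c,d]$ for all $a\in A$, $b\in B$ and distinct $c,d\in V$.*

*(b) Otherwise, $V$ has a partition into nonempty sets $C,D$ such that $T$ induces $[a,c|b,d]$ for all $a\in A$, $b\in B$, $c\in C$, $d\in D$.*

*There are at most $8n^2$ test pairs, and at most $3n$ of them are siblings.*

PROOF. Part (a) follows from the edge that cuts off $A\cup B$. For (b), contract the subtrees on $A$ and $B$ to two leaves. If these leaves have a common neighbor, then $A,B$ are siblings. If not, the path between them contains an internal edge. Each side of that edge contains a taxon of $V$, which gives $C$ and $D$, and $A\cup B$ is then not a cluster.

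There are fewer than $4n$ clusters. Each of the $n-2$ internal nodes accounts for at most three sibling pairs. □

All our algorithms have the form shown in Table 1. They differ in the score, which depends only on $A$, $B$ and the input.

**Table 1**

```
JOIN(score):
1. Start with the partition of S into single taxa.
2. While there are more than three parts:
   2.1. Compute score(A,B) for every two parts A, B.
   2.2. Replace a pair of largest score by its union,
        and give the two subtrees a common parent.
3. Attach the three remaining subtrees to a new node and output the tree.
```

Suppose that every sibling pair scores strictly higher than every other test pair. Then JOIN outputs $T$. Indeed, any partition of $S$ into at least four clusters contains two siblings, because contracting the clusters leaves a binary tree, in which some two leaves have a common neighbor. By induction, every union formed is a cluster. The $n-3$ unions correspond to distinct internal edges of $T$, and so they determine it.

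It therefore suffices to analyze the score on the fixed collection of test pairs of $T$.

Let $A,B$ be any disjoint nonempty sets such that $V=S\setminus(A\cup B)$ has at least two taxa. Their *link* is the hypergraph on $V$ with a hyperedge $Z_g=Y_g\cap V$ for each locus that meets $A$, meets $B$, and has $|Z_g|\ge2$. A *cut* is a partition of $V$ into two nonempty sets. By the definition of $\lambda$, every cut is crossed by at least $\lambda$ hyperedges. Let $\kappa\ge\lambda$ be the minimum number crossing a cut. It can be computed by maximum flows.

For each locus of the link, choose $a_g\in Y_g\cap A$ and $b_g\in Y_g\cap B$ by a fixed rule. The locus casts one *vote* on every pair $\{c,d\}\subseteq Z_g$. The vote is

* a *tie* if the locus reports $[a_g,b_g|c,d]$;
* an *arrow from $c$ to $d$* if it reports $[a_g,c|b_g,d]$.

Without errors, siblings receive only ties. For any other test pair, all votes across the cut of Lemma 1(b) are arrows from $C$ to $D$. With errors, we must detect this unknown cut among exponentially many.

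### Weighting the votes so that no locus dominates

We identify a graph $G$ on $V$, with nonnegative weights $w$, with its Laplacian matrix and with the quadratic form

$$G(x)=\sum_{\{c,d\}}w(c,d)(x_c-x_d)^2 .$$

Thus $G(1_C)$ is the weight of the cut $(C,V\setminus C)$. We write $G\preceq G'$ if $G(x)\le G'(x)$ for all real vectors $x$.

**Theorem 2** *Let $Z_1,\dots,Z_k$ be subsets of an $m$-element set $V$, each of size at least two. Suppose that every cut is crossed by at least $\kappa\ge1$ of them. In time polynomial in $m$ and $k$, one can compute a graph $L_g$ on each $Z_g$, with nonnegative rational weights, such that $L=\sum_gL_g$ is connected and*

$$L_g\preceq\frac2\kappa\,L\qquad\text{for every }g. \tag{1}$$

The proof is given in Appendix A. The constant 2 cannot be reduced. In an $m$-cycle with every edge repeated $\kappa/2$ times, taking traces shows that $L_g\preceq\varepsilon L$ for all $g$ forces $\varepsilon m\kappa/2\ge m-1$.

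We apply Theorem 2 to the link and give the vote of $g$ on $\{c,d\}$ the weight of that pair in $L_g$. These weights do not depend on the reports. Let $L_g^=$ be the subgraph of $L_g$ formed by its ties, and let $L^==\sum_gL_g^=$.

**Lemma 3** *Fix $A,B$ and $0<u\le1$.*

*(a) With probability at least $1-ne^{-u^2\lambda/4}$, every nonconstant $x$ satisfies*

$$L^=(x)>\mathbb E L^=(x)-uL(x).$$

*(b) Fix a cut $(C,D)$. Let $\xi_g$ depend only on the reports of locus $g$, with $|\xi_g|\le L_g(1_C)$. Then*

$$\Pr\Big[\sum_g(\xi_g-\mathbb E\xi_g)\ge uL(1_C)\Big]\le e^{-u^2\lambda/4}.$$

PROOF. We use the matrix Chernoff inequality [15, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$ and that their expectations sum to the identity. Then their sum has an eigenvalue at most $1-u$ with probability at most

$$d\big(e^{-u}(1-u)^{-(1-u)}\big)^{1/R}\le de^{-u^2/(2R)}.$$

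Work on the vectors whose coordinates sum to zero, where $L$ is invertible. Take the random matrices $L^{-1/2}L_g^=L^{-1/2}$ together with the constant matrices $L^{-1/2}(L_g-\mathbb EL_g^=)L^{-1/2}$. All are positive semidefinite, and by (1) their norms are at most $2/\lambda$. Their sum is $I+L^{-1/2}(L^=-\mathbb EL^=)L^{-1/2}$. This proves (a).

For (b), put $\alpha_g=L_g(1_C)/L(1_C)$. These numbers sum to one and are at most $2/\lambda$, so $\sum\alpha_g^2\le2/\lambda$. Hoeffding's inequality bounds the probability by $\exp(-u^2/(2\sum\alpha_g^2))$. □

### Reconstructing $T$ with a high success probability under the gap condition

Algorithm S-VOTE is JOIN with the spectral score

$$s(A,B)=\min_{x\text{ nonconstant}}\frac{L^=(x)}{L(x)} .$$

It does not need to know $\theta$, $\Delta$ or $\lambda$.

**Theorem 4** *For every coverage pattern, S-VOTE runs in polynomial time. Under the gap condition it outputs $T$ with probability at least*

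$$1-11n^2e^{-\Delta^2\lambda/16}.$$

PROOF. Delete the row and column of one vertex from $L^=$ and $L$. The score is then the least root of $\det(L^=-sL)$, a rational polynomial of polynomial size. Such roots can be compared exactly in polynomial time, and JOIN computes at most $n^3$ scores.

If $A,B$ are siblings, a tie is the correct vote on every pair. Hence $\mathbb EL^=\succeq(\theta+\Delta/2)L$. Lemma 3(a) with $u=\Delta/2$ gives $s(A,B)>\theta$, except with probability $ne^{-\Delta^2\lambda/16}$.

For any other test pair, take the cut $(C,D)$ of Lemma 1(b). Every tie across it is an error, so $\mathbb EL^=(1_C)\le(\theta-\Delta/2)L(1_C)$. Lemma 3(b) with $\xi_g=L_g^=(1_C)$ gives

$$s(A,B)\le \frac{L^=(1_C)}{L(1_C)}<\theta,$$

except with probability $e^{-\Delta^2\lambda/16}$.

By Lemma 1, the exceptional events have total probability at most $(3n\cdot n+8n^2)e^{-\Delta^2\lambda/16}$. Outside them, every sibling pair scores higher than every other test pair. □

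Theorem 4 applies directly to a standard model of evolution in which quartet errors are strongly dependent.

**Corollary 5** *Let gene trees be drawn independently under the multispecies coalescent, with one lineage per species, from a binary species tree whose internal branches have length at least $f$ in coalescent units. Suppose that the unrooted topology of gene tree $g$ is observed on a fixed set $Y_g$. If*

$$\lambda\ge\frac{16}{(1-e^{-f})^2}\ln\frac{11n^2}{\delta},$$

*then S-VOTE outputs the unrooted species tree with probability at least $1-\delta$.*

PROOF. If the central path of a quartet has length $t\ge f$, each false topology has probability $e^{-t}/3$ [16]. The gap condition therefore holds with $\Delta=1-e^{-f}$. □

### Improvements

S-VOTE ignores the directions of the arrows. We now use them, first to weaken the hypothesis and then to sharpen the exponent.

Under the plurality condition, a false tie on one quartet can be more probable than a true tie on another, so the frequency of ties is not enough. Let $h(c)$ be the weight of the arrows leaving $c$ minus the weight of those entering $c$, and let $h(C)=\sum_{c\in C}h(c)$. For a cut $(C,D)$, let $\mathrm{tie}(C)$, $\mathrm{out}(C)$ and $\mathrm{in}(C)$ be the weights of the crossing ties, the arrows from $C$ to $D$, and the arrows from $D$ to $C$.

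Put $M=3L^=-L$. Since $h(C)=\mathrm{out}(C)-\mathrm{in}(C)$, we have

$$h(C)-M(1_C)=2\big(\mathrm{out}(C)-\mathrm{tie}(C)\big). \tag{2}$$

A *flow for $h$* is a function $\varphi$ on ordered pairs of $V$ such that $\varphi(c,d)=-\varphi(d,c)$ and $\sum_d\varphi(c,d)=h(c)$. Let $F_\varphi$ be the graph with weights $|\varphi(c,d)|$. Algorithm F-VOTE is JOIN with the score

$$s'(A,B)=\max_{\varphi\text{ a flow for }h}\ \ \min_{x\text{ nonconstant}}\frac{M(x)-F_\varphi(x)}{L(x)},$$

computed to within $1/k$.

The analysis uses a theorem of Räcke [17], in the form given in [18, Section 15.2]. There is an absolute constant $c_0\ge1$ with the following property. Every connected weighted graph on at most $n$ vertices admits a distribution over trees on its vertex set, in which each tree edge is assigned a path in the graph between its ends. If each tree edge loads its path with the weight of the cut that it defines, then the expected load on every graph edge is at most $c_0\ln n$ times its weight. By Carathéodory's theorem, $n^2$ trees suffice.

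**Theorem 6** *For every coverage pattern, F-VOTE runs in polynomial time. There is an absolute constant $c_1>0$ such that, under the plurality condition, it outputs $T$ with probability at least*

$$1-7n^4\exp\!\big(-c_1\Delta^2\lambda/\ln^2n\big).$$

PROOF. The inner minimum is a concave function of $\varphi$ and can be evaluated to any given precision in polynomial time. A flow is determined by its values on the pairs avoiding one fixed vertex, and these values are unconstrained. Cancelling flow around a cycle only decreases $F_\varphi$, so we may restrict them to a box of radius $1+\sum_c|h(c)|$. The ellipsoid method [19] then computes the score to the required accuracy in polynomial time.

We take $c_1\le1$. Since $\lambda\le k$, the bound is trivial unless $\Delta>1/k$. It is therefore enough to show that $s'\ge\Delta$ for siblings and $s'\le-\Delta$ for other test pairs.

Suppose first that $A,B$ are not siblings, and take $(C,D)$ from Lemma 1(b). The expectation of $\mathrm{out}(C)-\mathrm{tie}(C)$ is at least $\Delta L(1_C)$. By Lemma 3(b), its value exceeds $\Delta L(1_C)/2$ except with probability $e^{-\Delta^2\lambda/16}$. Every flow for $h$ satisfies $F_\varphi(1_C)\ge h(C)$. Taking $x=1_C$ and using (2) gives $s'\le-\Delta$.

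Now suppose that $A,B$ are siblings. Let a vote be a tie with probability $q_0$, and an arrow in the two directions with probabilities $q_1$ and $q_2$. Since $q_0\ge\max(q_1,q_2)+\Delta$,

$$3q_0-1=2q_0-q_1-q_2\ge|q_1-q_2|+2\Delta .$$

Send the weight of each arrow along it, and let $\varphi_0$ be the expectation of the resulting flow. Then $\varphi_0$ is a flow for $\mathbb Eh$, and the last inequality gives $\mathbb EM\succeq F_{\varphi_0}+2\Delta L$. By Lemma 3(a) with $u=\Delta/6$,

$$M\succeq F_{\varphi_0}+\tfrac32\Delta L \tag{3}$$

except with probability $ne^{-\Delta^2\lambda/144}$.

Apply Räcke's theorem to $L$. Its trees define at most $n^3$ cuts, none of which depends on the reports. Put $u=\Delta/(2c_0\ln n)$. By Lemma 3(b), except with probability $2n^3e^{-u^2\lambda/4}$, all these cuts satisfy

$$|h(C)-\mathbb Eh(C)|\le uL(1_C).$$

In each tree there is a unique flow for $h-\mathbb Eh$. Its magnitude on the edge defining $C$ is $|h(C)-\mathbb Eh(C)|$. Transfer these flows to the assigned paths and average over the trees. The result is a flow $\varphi_1$ for $h-\mathbb Eh$ with

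$$F_{\varphi_1}\preceq(uc_0\ln n)L=\tfrac12\Delta L.$$

Thus $\varphi=\varphi_0+\varphi_1$ is a flow for $h$, and (3) gives $M-F_\varphi\succeq\Delta L$. Hence $s'\ge\Delta$.

The total failure probability is at most

$$8n^2e^{-\Delta^2\lambda/16}+3n^2e^{-\Delta^2\lambda/144}+6n^4e^{-u^2\lambda/4}.$$

Since $11n^2\le n^4$, this gives the stated bound. □

We next turn to the uniform condition, where the error exponent can be determined exactly. Put

$$\beta=\frac p2+\sqrt{2p(1-p)}<1,\qquad \Delta=1-\frac{3p}2 .$$

Fix a rational number $0<\gamma\le\Delta/3$ and a positive integer $N$ such that $e^{-\gamma^2N/2}\le\beta$.

The link is now a multigraph, and we give every vote weight one. Let $e(C)$ be the number of edges crossing $(C,V\setminus C)$. Algorithm C-VOTE *rejects* $A,B$ if some nonempty proper subset $C$ of $V$ satisfies either of the following rules:

1. $e(C)\le N\kappa$ and $\mathrm{out}(C)\ge\mathrm{tie}(C)$;
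2. $h(C)-\gamma e(C)\ge\gamma N\kappa$.

It runs JOIN with score 0 for rejected pairs and score 1 for the others.

**Theorem 7** *Fix $0<p<2/3$. Under the uniform condition, for every multiset of quartets, C-VOTE runs in polynomial time and fails with probability at most $n^{c}\beta^\lambda$. The constant $c$ and the degree of the running time depend only on $p$.*

PROOF. For every positive integer $j$, the link has at most $n^{2j}$ cuts of size at most $j\kappa$ [20]. For fixed $j$ they can be listed in deterministic polynomial time [21]. This implements rule 1. Rule 2 maximizes a sum of vertex weights minus a cut function, which takes one minimum-cut computation.

If $\gamma^2\lambda<10\ln n$, the probability bound is trivial for large enough $c$. We assume otherwise.

Consider $r$ independent trials with outcome probabilities $1-p$, $p/2$, $p/2$. The second outcome is at least as frequent as the first with probability at most

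$$\min_{z\ge1}\Big(\frac{1-p}z+\frac{pz}2+\frac p2\Big)^r=\beta^r. \tag{4}$$

Suppose that $A,B$ are siblings. By (4), rule 1 applies with probability at most $2n^{2N}\beta^\kappa$. For a fixed $C$ with $e(C)=r$, the variable $h(C)$ is a sum of $r$ independent terms in $[-1,1]$ with mean zero. So $C$ satisfies rule 2 with probability at most

$$\exp\!\Big(-\frac{\gamma^2(r+N\kappa)^2}{2r}\Big)\le\beta^\kappa e^{-\gamma^2r/2}.$$

Group the sets $C$ according to $j\kappa\le e(C)<(j+1)\kappa$. Rule 2 then applies with probability at most

$$\beta^\kappa\sum_{j\ge1}2n^{2j+2}n^{-5j}\le\beta^\kappa .$$

Suppose instead that $A,B$ are not siblings. Take $C$ from Lemma 1(b) and put $r=e(C)$. If $r\le N\kappa$, then by (4) rule 1 applies except with probability $\beta^\kappa$. If $r>N\kappa$, then $\mathbb Eh(C)=\Delta r\ge3\gamma r$. Hence $h(C)\ge2\gamma r$, and rule 2 applies, except with probability $e^{-\gamma^2r/2}\le\beta^\kappa$.

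Since $\kappa\ge\lambda$, the total failure probability is at most $8n^2(2n^{2N}+1)\beta^\lambda$. □

### Lower bounds and comparison with maximum quartet consistency

The next bounds hold for randomized algorithms with unlimited running time.

**Theorem 8** *Let $0<p<2/3$, let $\Delta$ and $\beta$ be as above, and put $\ell=\ln(2(1-p)/p)$.*

*(a) For every coverage pattern and every algorithm, there are a phylogeny and reports satisfying the gap condition for which the failure probability is at least*

$$\max\Big\{\tfrac14(1-\Delta^2)^{2\lambda},\ \tfrac12\beta^\lambda e^{-\ell\sqrt\lambda/2}\Big\}.$$

*If all loci are quartets, this also holds under the uniform condition.*

*(b) Suppose that $n\ge6$ and that the pattern consists of $\lambda$ copies of $S$. For every algorithm, there are a phylogeny and reports satisfying the gap condition for which the success probability is at most $\exp\big(-\tfrac14\lfloor n/3\rfloor(1-\Delta^2)^{2\lambda}\big)$.*

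PROOF. (a) Take a four-way partition crossed by exactly $\lambda$ loci, and fix a rooted binary tree on each part. Let $T_1,T_2,T_3$ be the three ways of joining these four trees around a central edge.

When $T_i$ is true, let each locus report the restriction of $T_i$ with probability $1-p$, and that of each other tree with probability $p/2$. The gap condition holds. A locus that misses a part has the same restriction in all three trees, so only the $\lambda$ crossing loci distinguish them. Under the uniform condition, likewise, only these loci have distributions that depend on $i$. The rest of the argument covers both cases.

Let $P_1,P_2$ be the distributions of the data under $T_1,T_2$. Then $\sum\sqrt{P_1P_2}=\beta^\lambda$. The failure probabilities on the two trees add up to at least $\sum\min(P_1,P_2)$, which by the Cauchy–Schwarz inequality is at least $\beta^{2\lambda}/2$. Moreover,

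$$1-\beta=\frac{\Delta^2}{\big(\sqrt{1-p}+\sqrt{p/2}\big)^2}\le\Delta^2 .$$

This gives the first bound.

For the second, let $W$ be the number of crossing loci that report $T_1$ minus the number that report $T_2$. Then $P_1/P_2=e^{\ell W}$. Under the distribution $P_*=\beta^{-\lambda}\sqrt{P_1P_2}$, the variable $W$ is a sum of $\lambda$ independent symmetric terms in $\{-1,0,1\}$, so $\mathbb E_*|W|\le\sqrt\lambda$. Jensen's inequality gives

$$\sum\min(P_1,P_2)=\beta^\lambda\,\mathbb E_*e^{-\ell|W|/2}\ge\beta^\lambda e^{-\ell\sqrt\lambda/2}.$$

(b) As in [6], take a tree with $\lfloor n/3\rfloor$ disjoint clusters of three taxa. Resolve each cluster in one of two ways by an independent fair coin. Each locus, independently for each cluster, reports the true resolution with probability $1-p$ and each of the other two with probability $p/2$.

A quartet is affected only if it contains one of these clusters, and it can contain at most one. Thus the gap condition holds. The clusters are independent testing problems, each with Bayes error at least $\frac14(1-\Delta^2)^{2\lambda}$ by the calculation in (a). Their optimal success probabilities multiply. □

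For $\Delta\le1/2$ we have $(1-\Delta^2)^2\ge e^{-3\Delta^2}$. Hence, for *each* coverage pattern, the best worst-case failure probability under the gap condition lies between

$$\tfrac14e^{-3\Delta^2\lambda}\qquad\text{and}\qquad 11n^2e^{-\Delta^2\lambda/16}.$$

For a target failure probability $\delta\le1/(2n)$, a value of $\lambda$ of order $\Delta^{-2}\ln(1/\delta)$ is therefore necessary and sufficient, whatever the pattern. By part (b), some patterns need order $\Delta^{-2}\ln n$ even for a constant success probability. Under the uniform condition with fixed $p$, Theorems 7 and 8 show that the optimum is $\beta^{(1+o(1))\lambda}$ whenever $\lambda/\ln n\to\infty$.

Unweighted voting has no guarantee like Theorem 4. Maximum Quartet Consistency (MQC), which is also the objective analyzed in [6], selects a tree agreeing with as many reports as possible.

**Lemma 9** *Let $n\ge8$ be divisible by four and let $0<p<2/3$. There are a pattern with $\lambda=(n/4)^4$, a phylogeny, and reports satisfying the gap condition with $\Delta=1-3p/2$, on which MQC fails with probability at least $p$.*

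PROOF. Fix a partition $\Pi$ of $S$ into four equal parts and put $r=(n/4)^4$. Use one copy of $S$, $r-1$ copies of one quartet crossing $\Pi$, and $r-1$ copies of every quartet not crossing $\Pi$.

Exactly $r$ loci cross $\Pi$. Any other four-way partition separates two taxa from one part of $\Pi$, and so is crossed by a quartet that does not cross $\Pi$. Thus $\lambda=r$.

Use the trees and reports from the proof of Theorem 8(a) for $\Pi$, with $T_1$ true. With probability $p$, the complete locus reports $T_2$ or $T_3$. That tree then gains $r$ quartets over $T_1$ at this locus, and loses at most $r-1$ at the others. □

## Discussion and Conclusions

Without errors, one locus crossing each four-way partition determines the phylogeny [9]. We have shown that, with independent loci satisfying the gap condition, $O(\Delta^{-2}\log n)$ crossing loci determine it with high probability and in polynomial time. No quartet has to be observed twice, and no model of the dependence within a locus is needed. This supports the expectation of Wu et al. [1] that voting remains reliable beyond binomial errors. For incomplete data, Lemma 9 shows that the choice of weights matters.

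Several questions remain. First, under the plurality condition our sufficient value of $\lambda$ exceeds the lower bound by a factor of order $\log^2n$. The loss comes from the use of Räcke's theorem, and we do not know whether it is necessary.

Secondly, our bounds are worst-case over phylogenies. A pattern with small $\lambda$ may still determine a particular tree, or most of its edges, and it would be useful to recover those edges efficiently. We have also not treated missing taxa whose absence depends on the errors.

Thirdly, the polynomial in Theorem 2 has high degree, and we have not run experiments. The weights depend only on the coverage pattern and the two sets being tested, so a faster construction could be substituted without changing the statistical analysis.

## Appendix A

PROOF OF THEOREM 2. For a connected graph $G$ on $V$ and a nonempty set $Z\subseteq V$, define the Schur complement

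$$G^Z(x)=\min\{G(z): z=x\text{ on }Z\}.$$

This is the form of a graph on $Z$ with nonnegative weights. Indeed, minimizing over one coordinate $v$ deletes $v$ and adds $w(v,c)w(v,d)/\sum_yw(v,y)$ to the weight of each remaining pair $\{c,d\}$. Directly from the definition, $G^Z\preceq G$, and $G\preceq H$ implies $G^Z\preceq H^Z$.

Let $K$ be the complete graph on $V$ with unit weights. Put

$$\eta=\frac1{4m},\qquad\Psi(G)=\frac{2(1-\eta)}\kappa\sum_gG^{Z_g}.$$

The algorithm computes

$$G_0=K,\qquad G_{t+1}=\lfloor\Psi(G_t)\rfloor+(t+2)K,$$

where the floor is applied to each edge weight. At time $t_*=12m^4$ it outputs $L_g=G_{t_*}^{Z_g}$.

*Monotonicity and running time.* By construction,

$$\Psi(G_t)+(t+1)K\preceq G_{t+1}\preceq\Psi(G_t)+(t+2)K. \tag{5}$$

Clearly $G_1\succeq G_0$. If $G_t\succeq G_{t-1}$, then (5) gives $G_{t+1}\succeq\Psi(G_{t-1})+(t+1)K\succeq G_t$. So the sequence is nondecreasing.

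Also $G_{t+1}\preceq2kG_t+(t+2)K$. Up to time $t_*$, the weights are therefore positive integers of $O(m^4\log(mk))$ bits. Each Schur complement is computed by Gaussian elimination, so the running time is polynomial.

*Plan.* We show that $G_t$ becomes large in every nonconstant direction, which makes the multiple of $K$ in (5) negligible. For $0\le j\le m-1$ put

$$\tau_j=(5m)^{4(m+1-j)}.$$

We claim that there are a time $t_j\le12m^3j$ and a partition $\mathcal P_j$ of $V$ into $m-j$ parts such that

$$\tau_j(z_c-z_d)^2\le G_t(z) \tag{6}$$

for all $t\ge t_j$, all vectors $z$, and all $c,d$ in a common part.

For $j=0$, take $t_0=0$ and the partition into singletons. Now assume the claim for $j$, with $r=m-j\ge2$ parts. Call a time $t\ge t_j$ *light* if the total weight in $G_t$ between different parts is at most

$$\sigma=\frac{\tau_j}{256m^2}.$$

Let $E$ be the space of vectors that are constant on each part, and let $\bar G_t$ be the restriction of $G_t$ to $E$. For $x\in E$ define

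$$\bar G_t^Z(x)=\min\{G_t(z):z\in E,\ z=x\text{ on }Z\}.$$

*At a light time, contracting the parts changes little.* Let $x\in E$, and let $z$ attain the minimum defining $G_t^Z(x)$. Choose a representative of each part, inside $Z$ whenever the part meets $Z$. Let $z'\in E$ agree with $z$ at the representatives. Then $z'=x$ on $Z$, and (6) gives $|z'_c-z_c|\le\sqrt{G_t(z)/\tau_j}$ for every $c$.

Only edges between parts contribute to $G_t(z')$. The triangle inequality in the weighted Euclidean norm on these edges gives

$$\sqrt{G_t(z')}\le\big(1+2\sqrt{\sigma/\tau_j}\big)\sqrt{G_t(z)}=(1+\eta/2)\sqrt{G_t(z)}.$$

Since $(1+\eta/2)^{-2}\ge1-\eta$, we obtain

$$G_t^Z(x)\ge(1-\eta)\bar G_t^Z(x)\qquad(x\in E). \tag{7}$$

*At a light time, a determinant grows.* Work on $E$ modulo the constant vectors. This space has dimension $r-1$, and $\bar G_t$ defines an inner product on it.

Suppose that $Z_g$ meets $r_g$ parts. Then $\bar G_t^{Z_g}(x)$ is the squared distance from $x$ to the subspace of vectors constant on $Z_g$, which has codimension $r_g-1$. Thus $\bar G_t^{-1}\bar G_t^{Z_g}$ is a projection with trace $r_g-1$.

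Each part is met by at least $\kappa$ sets that also meet another part. Hence

$$\sum_g(r_g-1)\ge\frac12\sum_{g:\,r_g\ge2}r_g\ge\frac{\kappa r}2.$$

Together with (5) and (7), this gives

$$\operatorname{tr}(\bar G_t^{-1}\bar G_{t+1})\ge(1-\eta)^2r\ge r-\tfrac12 .$$

By monotonicity, all $r-1$ eigenvalues of this operator are at least one. Their excesses over one sum to at least $1/2$, so their product is at least $3/2$.

Choose coordinates by fixing the value zero on one part. By the matrix-tree theorem, $\det\bar G_t$ is then the weighted number of spanning trees of the contracted graph. It is always at least one. At a light time it is at most

$$\sigma^{r-1}\le\tau_0^{m-1}=(5m)^{4(m^2-1)},$$

and it grows by a factor of at least $3/2$ in the next step. Consequently, if the times $t_j,\dots,t_j+i$ are all light, then

$$i\le\frac{4(m^2-1)\ln(5m)}{\ln(3/2)}<12m^3,$$

where we used $\ln(5m)\le1.16\,m$ for $m\ge2$. So some time $t_{j+1}$ with $t_j\le t_{j+1}\le t_j+12m^3$ is not light.

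*Two parts can be merged.* At time $t=t_{j+1}$, some edge between two parts has weight at least $\sigma/m^2=\tau_j/(256m^4)$. Merge these parts to form $\mathcal P_{j+1}$. For $c,d$ in the merged part, use this edge and apply (6) at each of its ends to get

$$|z_c-z_d|\le(16m^2+2)\sqrt{G_t(z)/\tau_j}\le\sqrt{G_t(z)/\tau_{j+1}}.$$

Monotonicity extends this to all later times. The other parts inherit (6), since $\tau_{j+1}<\tau_j$. This proves the claim.

*Completion.* The partition $\mathcal P_{m-1}$ has one part, and $t_{m-1}\le t_*$. Write $G=G_{t_*}$. Summing (6) over all pairs gives

$$G\succeq\frac{(5m)^8}{m^2}K\succeq\frac{t_*+2}{\eta}K .$$

By monotonicity and (5),

$$G\preceq G_{t_*+1}\preceq\frac{2(1-\eta)}\kappa L+\eta G .$$

Hence $G\preceq(2/\kappa)L$. In particular $L$ is connected, and $L_g=G^{Z_g}\preceq G\preceq(2/\kappa)L$ for every $g$. □
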